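\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BD}{\mathbb{BD}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\cG}{\mathscr{G}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{McDiarmid's inequality with the exact variance term for geometrically ergodic Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
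\maketitle

\begin{abstract}
We prove a bounded difference inequality for geometrically ergodic Markov chains whose Gaussian term is the largest variance of a function with the prescribed differences. This term is the best possible for each chain, each sample size and each vector of differences, and the cubic correction has the optimal order. We deduce the exact constant in McDiarmid's inequality over the whole range of moderate deviations.
\end{abstract}

\noindent
{\small {\bf Keywords:} Concentration inequalities; Markov chains; Geometric ergodicity; Spread constant; Moderate deviations.}

\noindent
{\small {\bf AMS MSC 2020:} 60J05; 60E15; 60F10.}

\section{Introduction}
This note determines the leading constant in McDiarmid's inequality for a geometrically ergodic Markov chain.
Given $c=(c_0,\ldots,c_{n-1})\in\R_+^n$, write $\BD(c)$ for the class of measurable functions $f:\sX^n\to\R$ that vary by at most $c_i$ when only the coordinate $x_i$ is modified.
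For independent $X_0,\ldots,X_{n-1}$, McDiarmid \cite{McD} proved that $f=f(X_0,\ldots,X_{n-1})$ satisfies
\[
\Pb(f-\E f>t)\le \e^{-2t^2/\|c\|^2},\qquad \|c\|^2=\sum_i c_i^2 .
\]
For a Markov chain started at $x$, the usual goal is a constant $\beta>0$ such that, for all $n$, $c$, $f\in\BD(c)$ and $t>0$,
\begin{equation}\label{eq:beta}
\Pb_x(f-\E_x f>t)\le \e^{-\beta t^2/\|c\|^2}.
\end{equation}
Paulin \cite{Pau} obtained \eqref{eq:beta} for uniformly ergodic chains, with $1/\beta$ proportional to the mixing time.
Following work of Adamczak \cite{Ada} on special functionals, Dedecker and Gou\"ezel \cite{DG} proved it for all geometrically ergodic chains, and showed that its stationary version characterizes them.
For countable state spaces, an approach through finitary codings was recently given in \cite{CGT}.
Havet, Lerasle, Moulines and Vernet \cite{HLMV} made the result of \cite{DG} quantitative. In terms of the parameters $u,M,r,L$ recalled in Section~\ref{sec:setting}, their constant is
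\begin{equation}\label{eq:beta0}
\beta_0=\frac{(1-r\vee u^{-1/4})^2}{16L}\Big(\frac{5}{\log u}+4ML\Big)^{-1}.
\end{equation}

In \eqref{eq:beta}, one constant has to serve for deviations of all sizes. Even the best $\beta$ for a given chain can therefore miss the true exponent of moderate deviations by an arbitrarily large factor; see Example~\ref{ex}.
For additive functionals, this defect is addressed by Bernstein-type inequalities involving the asymptotic variance \cite{AB,Lem}.
For general functions, the closest result that we know concerns independent variables. Alon, Boppana and Spencer \cite{ABS} showed that moderate deviations in powers of a finite metric probability space are governed by its \emph{spread constant}, the largest variance of a $1$-Lipschitz function. The corresponding quantity for a chain with initial law $\xi$ is
\begin{equation}\label{eq:V}
V_\xi(c)=\sup_{g\in\BD(c)}\Var_\xi\, g(X_0,\ldots,X_{n-1}).
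\end{equation}

Under the assumptions of \cite{HLMV}, on a standard Borel space, we prove that every $f\in\BD(c)$ satisfies
\[
\log\E_x\big[\e^{\lambda(f-\E_xf)}\big]\le\frac{\lambda^2}{2}V_x(c)+K_0\lambda^2T\|c\|^2\min\big(1,\lambda T\|c\|_\infty\big),\qquad\lambda>0 .
\]
Here $K_0$ is a numerical constant, which we do not compute, and $T$ is the explicit time scale \eqref{eq:T}.
As $\lambda\to0$, the left-hand side is $\lambda^2\Var_x f/2+O(\lambda^3)$. Hence there is no chain, no $n$ and no $c$ for which the first term can be decreased.
The cubic term has the optimal order, including its dependence on $T$.
The inequality contains the result of \cite{HLMV} up to a numerical factor, and it leads to a Markovian version of the theorem of \cite{ABS} for the Hamming distance.

We start from the martingale of \cite{DG,HLMV}, whose origin is in \cite{CG}, and observe it along blocks, as is done in \cite{Pau} for uniformly ergodic chains.
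For independent variables, the conditional variance of each martingale increment is at most the spread of one coordinate, and these spreads add up to \eqref{eq:V}. This fails for Markov chains, and two new arguments replace it.
First, the conditional variance accumulated over any time window exceeds the spread of that window by at most a logarithmic term. To prove this, we localize a function to the window without increasing any of its differences.
Second, a martingale inequality, proved by induction over scales, shows that these logarithmic excesses only affect the constant in the cubic term.

Section~\ref{sec:setting} contains the assumptions and the auxiliary lemmas. The main theorem, its proof and its consequences are in Section~\ref{sec:main}.

\section{Notations and assumptions}\label{sec:setting}
Throughout, $(\sX,\mathscr X)$ is a standard Borel space. This restriction, absent from \cite{HLMV}, allows us to reverse time.
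We put $\dtv(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$, $x_a^b=(x_a,\ldots,x_b)$ and $\|c\|_\infty=\max_ic_i$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm.
Vectors are extended by zeros outside their range of indices, and $c_J$ is obtained from $c$ by setting to zero the entries outside $J$. Thus a function in $\BD(c_J)$ depends only on the coordinates in $J$.
The letter $K$ stands for a positive numerical constant that may change at each occurrence.

Under $\Pb_\xi$, the canonical process $(X_k)_{k\ge0}$, with natural filtration $(\cF_k)$, is a Markov chain with kernel $P$ and initial law $\xi$. The subscript $\delta_x$ is shortened to $x$.
For the set $\sC$ below, let $\tau^k=\inf\{i\ge k:X_i\in\sC\}$. The assumptions are those of \cite{HLMV}.
\begin{itemize}
\item[{\bf H1}] $P$ is irreducible, aperiodic, and has a unique invariant probability $\pi$.
\item[{\bf H2}] For some non-empty $\sC\in\mathscr X$, some $u>1$ and some $M<\infty$, we have $\E_x[u^{\tau^1}]\le M$ whenever $x\in\sC$.
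\item[{\bf H3}] For some $r\in(0,1)$ and $L\ge1$, we have $\dtv(\delta_xP^k,\pi)\le Lr^k$ whenever $x\in\sC$ and $k\ge0$.
\end{itemize}
The four parameters enter our bounds only through the positive integer
\begin{equation}\label{eq:T}
T=\bigg\lceil\max\bigg(\frac{\log(\e L)}{\log(1/r)},\ \frac{\log(\e M/(u-1))}{\log u}\bigg)\bigg\rceil .
\end{equation}

The quantity \eqref{eq:V} satisfies $V_\xi(\lambda c)=\lambda^2V_\xi(c)$ and, for disjoint $J$ and $J'$,
\begin{equation}\label{eq:super}
V_\xi(c_J)+V_\xi(c_{J'})\le V_\xi(c_{J\cup J'}).
\end{equation}
Indeed, if $g\in\BD(c_J)$ and $g'\in\BD(c_{J'})$, both $g\pm g'$ lie in $\BD(c_{J\cup J'})$, and their variances average to $\Var g+\Var g'$.

\begin{lemma}\label{lem:T}
Assume {\bf H1}, {\bf H2}, {\bf H3}. For $z\in\sC$ and integers $j,k\ge0$,
\begin{gather}
\dtv(\delta_zP^k,\pi)\le\e^{1-k/T},\qquad \Pb_z(\tau^k>k+j)\le\e^{1-j/T},\label{eq:basic}\\
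\E_z\big[\dtv(\delta_{X_k}P^j,\delta_zP^{k+j})\big]\le10\,\e^{-j/(2T)}.\label{eq:mix}
\end{gather}
\end{lemma}
\begin{proof}
If $a\ge1$, $0<q<1$ and $aq^T\le\e^{-1}$, then $\min(1,aq^k)\le\e^{1-k/T}$. This is clear for $k\le T$, and otherwise $aq^k\le(aq^T)^{k/T}$. The first bound follows.
The second is trivial for $k=0$. For $k\ge1$, decompose according to the last visit $i<k$ to $\sC$. By {\bf H2},
\[
\Pb_z(\tau^k>k+j)\le\sum_{i=0}^{k-1}Mu^{-(k+j-i)}\le\frac{M}{u-1}u^{-j},
\]
and the same observation applies because $M\ge u$.

Let $l=\lfloor j/2\rfloor$. The strong Markov property at $\tau^0$ gives, for every $y\in\sX$,
$\dtv(\delta_yP^j,\pi)\le\Pb_y(\tau^0>l)+\e^{1-j/(2T)}$.
By \eqref{eq:basic}, the left-hand side of \eqref{eq:mix} is thus at most
$\e^{1-l/T}+\e^{1-j/(2T)}+\e^{1-j/T}\le(\e^{3/2}+2\e)\e^{-j/(2T)}$.
\end{proof}

The next two lemmas will be applied in both directions of time, so we state them for a Markov sequence $Y=(Y_1,\ldots,Y_p)$ in $\sX$ that need not be homogeneous. We fix its transition kernels and use them to define all conditional laws.
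For $s<i$, let $\Delta_{s,i}(y)$ be the total variation distance between the law of $Y_i$ given $Y_s=y$ and the law $\mathcal L(Y_i)$ of $Y_i$. Set
\[
d_k=\max_s\|\Delta_{s,s+k}(Y_s)\|_2\quad(d_k=0\text{ for }k\ge p),\qquad B=2\sum_{k\ge1}d_k .
\]
We call $Y$ \emph{$T$-mixing} if $\E[\Delta_{s,i}(Y_s)]\le10\,\e^{-(i-s)/(2T)}$ for all $s<i$. By \eqref{eq:mix}, this holds for $X_1^p$ under $\Pb_z$, $z\in\sC$.
The expectation $\E[\Delta_{s,i}(Y_s)]$ is the total variation distance between the law of $(Y_s,Y_i)$ and the product of its marginals. Consequently, if $Y$ is $T$-mixing, so is the reversed Markov sequence $(Y_p,\ldots,Y_1)$.
Since $\Delta_{s,i}\le1$, a $T$-mixing sequence has $d_k\le\sqrt{10}\,\e^{-k/(4T)}$, whence, for integers $q\ge0$,
\begin{equation}\label{eq:B}
2\sum_{k>q}d_k\le26\,T\e^{-q/(4T)},\qquad \frac14+2B\le51\,T .
\end{equation}

For $c=(c_1,\ldots,c_p)$ and $h\in\BD(c)$, put $h_0=\bar h_0=\E h(Y)$ and, for $1\le s\le p$,
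\[
h_s(y_1^s)=\E[h(y_1^s,Y_{s+1}^p)\mid Y_s=y_s],\qquad \bar h_s(y_1^s)=\E[h(y_1^s,Y_{s+1}^p)].
\]
Inside norms and variances, such functions are evaluated at $Y$. Then $(h_s)$ is the Doob martingale of $h$, while $\bar h_s\in\BD(c_{[1,s]})$. Part (i) below is \cite[Lemma~1]{HLMV}, whose proof we recall.

\begin{lemma}\label{lem:var}
Let $h\in\BD(c)$ and $0\le s\le m\le p$.
\begin{itemize}
\item[(i)] If $Y'$ has the same transition kernels as $Y$ and any initial law, then
$|\E h(Y)-\E h(Y')|\le2\sum_ic_i\dtv(\mathcal L(Y_i),\mathcal L(Y_i'))$. In particular, for $s\ge1$,
\[
|h_s(y_1^s)-\bar h_s(y_1^s)|\le\rho_s(y_s):=2\sum_{i>s}c_i\Delta_{s,i}(y_s).
\]
\item[(ii)] $\|h-h_s\|_2^2\le(\frac14+2B)\sum_{i>s}c_i^2$.
\item[(iii)] $\|h_m-h_s\|_2^2\le2(\frac14+2B)\sum_{s<i\le m}c_i^2+2B^2\|c\|_\infty^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Replacing $y_1,y_2,\ldots$ in turn by a fixed point expresses $h$ as a constant plus $\sum_iw_i(y_i^p)$, with $|w_i|\le c_i$. The conditional expectation of $w_i$ given the $i$th coordinate is the same function for $Y$ and $Y'$, and it is bounded by $c_i$. This gives (i).

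For (ii), let $c'=c_{(s,p]}$, and for $t\in\mathbb Z$ let $\hat t=\min(\max(t,s),p)$, $W_t=h_{\hat t}$ and $\mathscr H_t=\sigma(Y_1^{\hat t})$. Fix an integer $l\ge1$.
Given $\mathscr H_{t-l}$, the variable $\bar h_{\hat t}$ stays in an interval of length $\sum_{t-l<i\le t}c_i'$. For $t>s$, (i) gives $\|W_t-\bar h_{\hat t}\|_2\le2\sum_{k\ge1}d_kc'_{t+k}$. The map $Z\mapsto Z-\E[Z\mid\mathscr H_{t-l}]$ is a contraction of $L^2$, so
\[
\|W_t-W_{t-l}\|_2\le\frac12\sum_{t-l<i\le t}c_i'+2\sum_{k\ge1}d_kc'_{t+k}.
\]
The left-hand side vanishes for $t\le s$. Square and sum over $t$. Orthogonality of martingale increments and Young's convolution inequality yield
$l\|h-h_s\|_2^2\le(l/2+B)^2\|c'\|^2$.
The choice $l=\lfloor2B\rfloor+1$ proves (ii).

For (iii), apply (ii) to $\bar h_m$. Then use $\|h_m-\bar h_m\|_2\le B\|c\|_\infty$ and the contraction $Z\mapsto Z-\E[Z\mid Y_1^s]$.
\end{proof}

In general $h_m\notin\BD(c)$, because its last coordinate carries the influence of the whole future. The function $\bar h_m$ does lie in $\BD(c)$, but the triangle inequality compares its variance with that of $h_m$ only up to an error proportional to a standard deviation, which is too large for us. We do better by averaging over the place of the cut.

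\begin{lemma}\label{lem:cut}
Let $Y$ be $T$-mixing, $T\|c\|_\infty\le1$, $h\in\BD(c)$ and $0\le m\le p$. Let $\ell\ge1$ satisfy $T\sum_{i\le m}c_i^2\le\e^\ell$. Then there is $g\in\BD(c_{[1,m]})$ such that
\[
\Var h_m\le\Var g+K\ell .
\]
\end{lemma}
\begin{proof}
Let $q=\lceil2T\ell\rceil\le3T\ell$. Write $\rho_s=\rho_s'+\rho_s''$, where $\rho'_s$ collects the terms with $i\le s+q$. Then $\rho_s'\le6\ell$, and $\|\rho_s''\|_2\le26\,\e^{-\ell/2}$ by \eqref{eq:B}. Put $\tilde h_0=h_0$ and
\[
\tilde h_s(y_1^s)=\begin{cases}h_s(y_1^s)&\text{if }\rho_s(y_s)\le12\ell,\\ \bar h_s(y_1^s)&\text{otherwise.}\end{cases}
\]
In the second case $\rho_s\le2\rho_s''$, so
\begin{equation}\label{eq:trunc}
\|\tilde h_s-h_s\|_2\le52\,\e^{-\ell/2}.
\end{equation}
The choice between the two cases depends only on $y_s$. Hence $\tilde h_s$ has differences at most $c_i$ in each coordinate $i<s$. As $|\tilde h_s-\bar h_s|\le12\ell$ everywhere, its differences in coordinate $s$ are at most $c_s+\Gamma$, where $\Gamma=24\ell$.

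For $0\le s\le m$, let $F_s=\prod_{s<i\le m}\Gamma/(\Gamma+c_i)$. Set $\omega_0=F_0$ and $\omega_s=F_s-F_{s-1}$. These are probability weights on $\{0,\ldots,m\}$, and
\begin{equation}\label{eq:weights}
\Gamma\omega_i=c_iF_{i-1},\qquad1\le i\le m .
\end{equation}
Define $g=\sum_{s=0}^m\omega_s\tilde h_s$. Its differences in a coordinate $i\le m$ are at most
\[
c_i\sum_{s\ge i}\omega_s+\Gamma\omega_i=c_i(1-F_{i-1})+c_iF_{i-1}=c_i ,
\]
so $g\in\BD(c_{[1,m]})$. By Lemma~\ref{lem:var}(iii), \eqref{eq:B} and \eqref{eq:weights}, we have $\Var h_m\le K\e^\ell$ and
\[
\sum_{s=0}^m\omega_s\|h_m-h_s\|_2^2\le K+KT\sum_{i=1}^mc_i^2F_{i-1}=K+KT\Gamma\sum_{i=1}^mc_i\omega_i\le K\ell .
\]
Since $\Cov(h_s,h_m)=\Var h_m-\|h_m-h_s\|_2^2$, these bounds and \eqref{eq:trunc} give $\Cov(g,h_m)\ge\Var h_m-K\ell$. We conclude from $\Var g\ge2\Cov(g,h_m)-\Var h_m$.
\end{proof}

Our last tool concerns a bounded martingale $(G_j,\cG_j)_{0\le j\le N}$ whose increments $D_j=G_j-G_{j-1}$ satisfy, for some numbers $a_j$,
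\begin{equation}\label{eq:incr}
\E\big[D_j^2\e^{|D_j|}\mid\cG_{j-1}\big]\le a_j\le1 .
\end{equation}
For an interval of integers $I=(k,m]\subset(0,N]$, write
\[
Z_I=G_m-G_k,\qquad\E_I=\E[\,\cdot\mid\cG_k],\qquad R_I=\E_I[Z_I^2],\qquad A_I=\sum_{j\in I}a_j .
\]
Then $R_I\le A_I$, and the inequality $\e^y\le1+y+y^2\e^{|y|}/2$ shows that
\begin{equation}\label{eq:crudemart}
\E_I[\e^{\lambda Z_I}]\le\e^{\lambda^2A_I/2},\qquad|\lambda|\le1 .
\end{equation}

\begin{lemma}\label{lem:mart}
Assume \eqref{eq:incr}. Let $b\ge1$ and let $v_I\ge0$ be numbers such that $v_{I'}+v_{I''}\le v_{I'\cup I''}$ for adjacent disjoint intervals $I',I''$. Suppose that $R_I\le v_I+b\log(\e+A_I)$ almost surely, for every $I$. Then, for every $I$ and $0<\lambda\le1$,
\[
\log\E_I[\e^{\lambda Z_I}]\le\frac{\lambda^2}2\max(R_I,v_I)+Kb\lambda^3A_I .
\]
\end{lemma}
\begin{proof}
Set $\Psi_I=2\lambda^{-2}\log\E_I[\e^{\lambda Z_I}]$ and
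\[
\kappa_I=\lambda A_I^{3/4},\qquad\alpha_I=\min(1,8\kappa_I),\qquad\ell_I=b\log(\e+A_I).
\]
If $A_I\ge3$, let $I'$ be the shortest initial segment of $I$ with $A_{I'}\ge A_I/3$, and let $I''=I\setminus I'$. Since $a_j\le1$, both $A_{I'}$ and $A_{I''}$ are at most $2A_I/3$. Define recursively
\[
\eta_I=24\lambda A_I\quad\text{if }A_I<3,\qquad\eta_I=\eta_{I'}+\eta_{I''}+32\kappa_I\ell_I\quad\text{if }A_I\ge3 .
\]
For $A_J\ge3$, we have $\kappa_J\ell_J\le Kb\lambda A_J^{7/8}=Kb\lambda\sum_{j\in J}a_jA_J^{-1/8}$. The intervals $J$ that are split in the recursion and contain a given $j$ are nested, and their values $A_J\ge3$ have successive ratios at least $3/2$. Summing a geometric series gives $\eta_I\le Kb\lambda A_I$. It therefore suffices to prove, by induction on the length of $I$, that
\begin{equation}\label{eq:ind}
\Psi_I\le(1-\alpha_I)R_I+\alpha_Iv_I+\eta_I .
\end{equation}
We drop the index $I$, except in $\E_I$, and use primes for the quantities attached to $I'$ and $I''$.

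Suppose that $A<3$. We have $\e^{\lambda z}\le1+\lambda z+\lambda^2z^2/2+2\lambda^3(\cosh z-1)$, and $\E_I[\cosh Z]-1\le\e^{A/2}-1\le5A/4$ by \eqref{eq:crudemart}. Thus $\Psi\le R+5\lambda A$. As $\alpha R\le19\lambda A$, \eqref{eq:ind} follows.

Suppose that $A\ge3$. Since $\alpha'\le\alpha$ and $R'\le v'+\ell$, the induction hypothesis implies
\begin{equation}\label{eq:left}
\Psi'\le(1-\alpha)R'+\alpha(v'+\ell)+\eta',
\end{equation}
and likewise for $I''$. If $\alpha=1$, these two bounds are deterministic, and successive conditioning gives $\Psi\le v+2\ell+\eta'+\eta''$. This proves \eqref{eq:ind}, because $8\kappa\ge1$.

There remains the case $\alpha=8\kappa<1$. Here $\alpha''\le(2/3)^{3/4}\alpha\le6\kappa$ and $\lambda^2A\le\kappa^2\le\kappa$. Put
\[
w=\min(A,v''+\ell),\quad\zeta=(1-\alpha'')(w-R'')\in[0,A],\quad y=\frac{\lambda^2\zeta}2,\quad W=\frac{\e^{\lambda Z'}}{\E_I[\e^{\lambda Z'}]}.
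\]
The induction hypothesis for $I''$ reads $\Psi''\le(1-\alpha'')w+\alpha''v''+\eta''-\zeta$. Conditioning at the endpoint of $I'$, we get
\begin{equation}\label{eq:split}
\Psi\le\Psi'+(1-\alpha'')w+\alpha''v''+\eta''+2\lambda^{-2}\log\E_I[W\e^{-y}].
\end{equation}
As $\E_I[W]=1$, we have $\log\E_I[W\e^{-y}]\le-\E_I[W(1-\e^{-y})]$. Using $1-\e^{-y}\ge y\e^{-y}$, then \eqref{eq:crudemart}, and finally $|Z'|\le A^{3/4}+A^{-9/4}|Z'|^4$, we obtain
\[
W(1-\e^{-y})\ge y\,\e^{\lambda Z'-\lambda^2A}\ge y\,(1-\kappa-\lambda|Z'|)\ge y\,\big(1-2\kappa-\lambda A^{-9/4}|Z'|^4\big).
\]
Inequality \eqref{eq:crudemart} at $\pm A^{-1/2}$ gives $\E_I[|Z'|^4]\le24(\e^{1/2}-1)A^2\le16A^2$. Since $\zeta\le A$ and $(1-2\kappa)(1-\alpha'')\ge1-\alpha$, it follows that
\[
2\lambda^{-2}\log\E_I[W\e^{-y}]\le-(1-2\kappa)\E_I[\zeta]+16\kappa\le-(1-\alpha)(w-\E_I[R''])+16\kappa .
\]
Insert this and \eqref{eq:left} in \eqref{eq:split}. Since $R=R'+\E_I[R'']$ and $(\alpha-\alpha'')w+\alpha''v''\le\alpha(v''+\ell)$, the result is
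\[
\Psi\le(1-\alpha)R+\alpha(v'+v'')+\eta'+\eta''+16\kappa\ell+16\kappa ,
\]
which implies \eqref{eq:ind}.
\end{proof}

\section{Main result}\label{sec:main}
We can now state the inequality, together with a converse. As before, $f$ stands for $f(X_0^{n-1})$ inside probabilities and expectations.

\begin{theorem}\label{thm:main}
There is a numerical constant $K_0$ with the following property. Assume {\bf H1}, {\bf H2}, {\bf H3}, and let $\xi=\delta_x$ with $x\in\sC$, or $\xi=\pi$. Let $n\ge1$, $c\in\R_+^n\setminus\{0\}$, $V=V_\xi(c)$ and $\delta=T\|c\|_\infty$. Then $V\le51\,T\|c\|^2$, and every $f\in\BD(c)$ satisfies
\begin{equation}\label{eq:upper}
\log\E_\xi\big[\e^{f-\E_\xi f}\big]\le\frac V2+K_0T\|c\|^2\min(1,\delta).
\end{equation}
If $V>0$, then for all $t>0$,
\begin{equation}\label{eq:tail}
\Pb_\xi(f-\E_\xi f>t)\le\exp\bigg(-\frac{t^2}{2V+4K_0T\|c\|^2\min(1,\delta t/V)}\bigg).
\end{equation}
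Conversely,
\begin{equation}\label{eq:lower}
\sup_{f\in\BD(c)}\log\E_\xi\big[\e^{f-\E_\xi f}\big]\ge\frac V2-K_0T\|c\|^2\,\delta\sqrt{\log(\e+1/\delta)} .
\end{equation}
\end{theorem}

\begin{remark}
Bounding the minimum in \eqref{eq:tail} by $1$ gives \eqref{eq:beta} with $1/\beta=(102+4K_0)T$. From $\log(\e y)\le y$ one checks that $T\le1/\beta_0$. Moreover, $T$ is logarithmic in $L$ and $M$ and linear in $1/(1-r)$, whereas \eqref{eq:beta0} gives $1/\beta_0\ge64ML^2/(1-r)^2$.

The leading term can be much smaller than $T\|c\|^2$. By Lemma~\ref{lem:var}(ii),
\[
V_\pi(c)\le\bigg(\frac14+4\sum_{k\ge1}\Big(\int\dtv(\delta_yP^k,\pi)^2\,\pi(\mathrm dy)\Big)^{1/2}\bigg)\|c\|^2 .
\]
This bound involves only averages under $\pi$. For independent variables it gives $t^2/(2V)\ge2t^2/\|c\|^2$, which is McDiarmid's exponent.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The assumptions are used only through the invariance of $\pi$ and \eqref{eq:basic}, which implies \eqref{eq:mix}. This reduces the case $\xi=\pi$ to the other one. Indeed, add to $\sX$ and to $\sC$ a point $\partial$ with $P(\partial,\cdot)=\pi$, and extend functions by identifying $\partial$ with a fixed point of $\sX$. Letting $k\to\infty$ in \eqref{eq:basic} gives $\Pb_\pi(\tau^0>j)\le\e^{1-j/T}$, so \eqref{eq:basic} also holds for $z=\partial$. Under $\Pb_\partial$, the sequence $X_1^n$ is the stationary chain.

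Fix then $x\in\sC$. The bound $V\le51\,T\|c\|^2$ follows from Lemma~\ref{lem:var}(ii) and \eqref{eq:B}. View $f\in\BD(c)$ as a function of the whole path, and let
\[
f_s(x_0^s)=\E_{x_s}[f(x_0^s,X_1^\infty)],\qquad f_{s,\pi}(x_0^s)=\E_\pi[f(x_0^s,X_{s+1}^\infty)].
\]
The definition of $\BD(c)$, Lemma~\ref{lem:var}(i) and \eqref{eq:basic} give
\begin{equation}\label{eq:fs}
\begin{aligned}
|f_{s',\pi}(x_0^{s'})-f_{s,\pi}(x_0^s)|&\le\sum_{s<i\le s'}c_i&&\text{if }s\le s',\\
|f_s(x_0^s)-f_{s,\pi}(x_0^s)|&\le2\e\sum_{i>s}c_i\e^{-(i-s)/T}&&\text{if }x_s\in\sC .
\end{aligned}
\end{equation}
For $0\le j\le N=\lceil n/T\rceil$, define
\[
\nu_j=\tau^{jT},\qquad\cG_j=\cF_{\nu_j},\qquad G_j=\E_x[f\mid\cG_j]=f_{\nu_j}(X_0^{\nu_j}).
\]
The $\sigma$-field $\cG_0$ is $\Pb_x$-trivial, and $G_N-G_0=f-\E_xf$. We keep the notation $D_j,Z_I,R_I,A_I$ of Lemma~\ref{lem:mart}, and write $TI=(kT,mT]$ when $I=(k,m]$. Three facts will allow us to apply that lemma. The first two adapt estimates of \cite{DG,HLMV} to blocks of length $T$.

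\medskip\noindent
{\bf Fact 1.} \emph{There is a numerical $\varepsilon\in(0,1)$ such that, if $T\|c\|_\infty\le\varepsilon$, then \eqref{eq:incr} holds with numbers $a_j$ that depend only on $c$ and $T$ and satisfy}
\[
T\|c_{TI}\|^2\le A_I\le KT\|c\|^2\qquad\text{\emph{for every }}I .
\]
\begin{proof}[Proof of Fact 1]
On $\{\nu_{j-1}\ge jT\}$, we have $\nu_j=\nu_{j-1}$ and $D_j=0$. Work on the complementary event, which lies in $\cG_{j-1}$, and let $U=(\nu_j-jT)/T$. The strong Markov property and \eqref{eq:basic} give $\Pb_x(U>y\mid\cG_{j-1})\le\e^{2-y}$ for real $y\ge0$, so $\E_x[\e^{U/2}\mid\cG_{j-1}]\le K$.
Passing from $f_{\nu_j}$ to $f_{\nu_{j-1}}$ through $f_{\nu_j,\pi}$ and $f_{\nu_{j-1},\pi}$, we get from \eqref{eq:fs}
\[
|D_j|\le12\sum_{i>(j-1)T}c_i\e^{-(i-\nu_j)_+/T}\le12\,\varepsilon\,(2+U).
\]
Also $\e^{-(i-\nu_j)_+/T}\le\e^{U/8}\e^{-(i-jT)/(8T)}$, and the Cauchy--Schwarz inequality yields
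\[
D_j^2\le K\e^{U/4}\gamma_j,\qquad\gamma_j=T\sum_{i>(j-1)T}c_i^2\e^{-(i-jT)/(8T)}.
\]
For $\varepsilon\le1/48$, it follows that $\E_x[D_j^2\e^{|D_j|}\mid\cG_{j-1}]\le a_j:=K_1\gamma_j$, with a numerical $K_1\ge1$ that does not depend on $\varepsilon$. Now
\[
T\sum_{(j-1)T<i\le jT}c_i^2\le\gamma_j\le K\varepsilon^2,\qquad\sum_j\gamma_j\le KT\|c\|^2 .
\]
It remains to take $\varepsilon$ so small that $a_j\le1$.
\end{proof}

\noindent
{\bf Fact 2.} \emph{For every $c$, every $f\in\BD(c)$ and every $x\in\sC$,}
\[
\log\E_x\big[\e^{f-\E_xf}\big]\le KT\|c\|^2,\qquad\E_x\big[(f-\E_xf)^4\big]\le K(T\|c\|^2)^2 .
\]
\begin{proof}[Proof of Fact 2]
If $T\|c\|_\infty\le\varepsilon$, the first bound follows from Fact 1 and \eqref{eq:crudemart}. In general, as in \cite{DG}, freeze at a fixed point each coordinate with $Tc_i>\varepsilon$. This changes $f-\E_xf$ by at most $2T\|c\|^2/\varepsilon$ and brings us back to the previous case. For the second bound, apply the first to $\pm f/(\sqrt T\|c\|)$ and use $z^4\le24\cosh z$.
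\end{proof}

\noindent
{\bf Fact 3.} \emph{If $T\|c\|_\infty\le\varepsilon$, then for every $I=(k,m]\subset(0,N]$, almost surely,}
\[
R_I\le V_x(c_{TI})+K\log(\e+A_I).
\]
\begin{proof}[Proof of Fact 3]
Let $\ell=\log(\e+A_I)$, so that $T\|c_{TI}\|^2\le\e^\ell$ by Fact 1. Condition on $\nu_k=s$ and $X_0^s=x_0^s$, where $s\ge kT$ and $z=x_s\in\sC$. Unless otherwise indicated, norms and variances refer to this conditional law. If $s\ge mT$, then $Z_I=0$, so assume that $p=mT-s\ge1$.
The sequence $Y_i=X_{s+i}$, $1\le i\le NT-s$, is the chain issued from $z$, and it is $T$-mixing. Put $h=f(x_0^s,\cdot)$.

We first remove the stopping time. The variable $h_p$ is the orthogonal projection of $G_m$ on the $\cF_{mT}$-measurable variables. By \eqref{eq:fs} and \eqref{eq:basic},
\[
\|G_m-h_p\|_2\le\|G_m-f_{mT,\pi}(X_0^{mT})\|_2\le2\e+\|\nu_m-mT\|_2/T\le K .
\]
Hence $R_I=\Var h_p+\|G_m-h_p\|_2^2\le\Var h_p+K$. Lemma~\ref{lem:cut} then provides a function $g$ of $Y_1^p$, with differences at most $c_{s+1},\ldots,c_{mT}$, such that
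\[
R_I\le\Var g+K\ell .
\]

Next we remove the first $q=\lceil2T\ell\rceil$ coordinates, by working with the $T$-mixing sequence $(Y_p,\ldots,Y_1)$. Let $g^\circ$ be the conditional expectation of $g$ given the first $(p-q)_+$ terms of this sequence, that is, given $Y_{q+1}^p$. By Lemma~\ref{lem:var}(ii),
\[
\Var g-\Var g^\circ=\|g-g^\circ\|_2^2\le51\,Tq\|c\|_\infty^2\le K\ell .
\]
Lemma~\ref{lem:cut}, applied to $g$ and the reversed sequence, gives a function $g'$ of $Y_{q+1}^p=X_{s+q+1}^{mT}$ that lies in $\BD(c_{TI})$ and satisfies $\Var g^\circ\le\Var g'+K\ell$. Thus
\[
R_I\le\Var g'+K\ell .
\]

If $p\le q$, then $g'$ is constant and the proof is over. Otherwise, keep $s$ and $g'$ fixed. Let $\mu$ be the conditional law of $X_{s+q+1}^{mT}$, and let $\mu'$ be its unconditional law under $\Pb_x$. By \eqref{eq:basic},
\[
\dtv(\mu,\mu')\le\dtv(\delta_zP^{q+1},\delta_xP^{s+q+1})\le2\e^{1-2\ell}.
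\]
The measure $\chi=(\mu\otimes\mu-\mu'\otimes\mu')_+$ is dominated by $\mu\otimes\mu$ and has mass at most $4\e^{1-2\ell}$. The Cauchy--Schwarz inequality and Fact 2, for the chain started at $z$, give
\[
\Var_\mu g'-\Var_{\mu'}g'\le\frac12\int\big(g'(y)-g'(y')\big)^2\chi(\mathrm dy,\mathrm dy')\le K\e^{-\ell}\,T\|c_{TI}\|^2\le K .
\]
Finally, $\Var_{\mu'}g'\le V_x(c_{TI})$ by definition.
\end{proof}

We now prove \eqref{eq:upper}. If $\delta>\varepsilon$, it is a consequence of Fact 2. Otherwise, write $c=\lambda\tilde c$ with $\lambda=\delta/\varepsilon\le1$, so that $T\|\tilde c\|_\infty=\varepsilon$. By Facts 1 and 3 and \eqref{eq:super}, Lemma~\ref{lem:mart} applies to the martingale of $f/\lambda\in\BD(\tilde c)$, with $v_I=V_x(\tilde c_{TI})$ and a numerical $b$. For $I=(0,N]$, both $v_I$ and $R_I=\Var_x(f/\lambda)$ are at most $V_x(\tilde c)$. Therefore
\[
\log\E_x\big[\e^{f-\E_xf}\big]\le\frac{\lambda^2}2V_x(\tilde c)+K\lambda^3T\|\tilde c\|^2=\frac V2+K\lambda T\|c\|^2 ,
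\]
which is \eqref{eq:upper}.

To obtain \eqref{eq:tail}, let $v=V+2K_0T\|c\|^2\min(1,\delta t/V)$ and $s=t/v\le t/V$. Applied to $sf\in\BD(sc)$, \eqref{eq:upper} gives $\log\E_x[\e^{s(f-\E_xf)}]\le s^2v/2$. Markov's inequality then bounds the probability by $\e^{-st+s^2v/2}=\e^{-t^2/(2v)}$.

It remains to prove \eqref{eq:lower}. Its left-hand side is non-negative and $V\le51\,T\|c\|^2$, so we may assume that $\delta\le\varepsilon$. Keep $\lambda$, $\tilde c$ and $v_I$ as above, and put $A=A_{(0,N]}$ and $\Theta=\lambda^{-1}\sqrt{\log(\e/\lambda)}\ge1$.
Cut $(0,N]$ into consecutive intervals $I_1,\ldots,I_p$ such that $A_{I_l}\le2\Theta$ for all $l$, and $A_{I_l}\ge\Theta$ for $l<p$. We claim that
\begin{equation}\label{eq:sub}
\sum_lv_{I_l}\ge V_x(\tilde c)-KA\,\frac{\log(\e+2\Theta)}{\Theta}\ge V_x(\tilde c)-K\lambda^2\Theta A .
\end{equation}
If $p=1$, then $v_{I_1}=V_x(\tilde c)$, because $X_0$ is deterministic. If $p\ge2$, then $p\le2A/\Theta$. The variance of any function in $\BD(\tilde c)$ equals $\sum_l\E_x[R_{I_l}]$ for its martingale, and \eqref{eq:sub} follows from Fact 3.

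Take centered functions $g_l\in\BD(\tilde c_{TI_l})$. For every choice of signs, $\lambda\sum_l\pm g_l$ belongs to $\BD(c)$. Average over the signs, then use Jensen's inequality and $\log\cosh z\ge z^2/2-z^4/12$. This shows that the left-hand side of \eqref{eq:lower} is at least
\[
\log\E_x\Big[\prod_l\cosh(\lambda g_l)\Big]\ge\sum_l\Big(\frac{\lambda^2}2\E_x[g_l^2]-\frac{\lambda^4}{12}\E_x[g_l^4]\Big).
\]
By Facts 1 and 2, $\E_x[g_l^4]\le KA_{I_l}^2\le K\Theta A_{I_l}$. Letting $\E_x[g_l^2]$ approach $v_{I_l}$ and using \eqref{eq:sub}, we reach the lower bound $V/2-K\lambda^4\Theta A$. Since $\lambda^2A\le KT\|c\|^2$ and $\lambda^2\Theta\le K\delta\sqrt{\log(\e+1/\delta)}$, this is \eqref{eq:lower}.
\end{proof}

We do not know whether the logarithm in the converse \eqref{eq:lower} is needed. It has no effect on the exact constant of moderate deviations, which we now identify. Let $\one_n=(1,\ldots,1)\in\R^n$.

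\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, suppose that $\pi$ is not a Dirac mass. Then $V_\xi(\one_n)/n$ converges to $v_*=\sup_mV_\pi(\one_m)/m\in(0,51\,T]$, and for every positive multiple $m$ of $T$,
\begin{equation}\label{eq:rate}
0\le v_*-\frac{V_\pi(\one_m)}m\le\frac{KT^2\log(\e+m)}m .
\end{equation}
If $t_n/\sqrt n\to\infty$ and $t_n/n\to0$, then
\begin{equation}\label{eq:mdp}
\sup_{f\in\BD(\one_n)}\Pb_\xi(f-\E_\xi f>t_n)=\exp\Big(-(1+o(1))\frac{t_n^2}{2nv_*}\Big).
\end{equation}
\end{corollary}
\begin{proof}
By \eqref{eq:super} and stationarity, $V_\pi(\one_n)$ is superadditive. Hence $V_\pi(\one_n)/n\to v_*\ge V_\pi(\one_1)>0$.
Let $x\in\sC$, let $m$ be a multiple of $T$, and let $J_l=(lm,(l+1)m]$ for $l\ge0$. By \eqref{eq:super} and Fact 3 with $c=(\varepsilon/T)\one_n$,
\[
0\le V_x(\one_n)-\sum_lV_x\big((\one_n)_{J_l}\big)\le K\lceil n/m\rceil T^2\log(\e+m).
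\]
Functions in $\BD(\one_m)$ have oscillation at most $m$. By {\bf H3}, the terms with $J_l\subset[0,n-1]$ therefore tend to $V_\pi(\one_m)$ as $l\to\infty$. It follows that every limit point of $V_x(\one_n)/n$ lies between $V_\pi(\one_m)/m$ and $(V_\pi(\one_m)+KT^2\log(\e+m))/m$. Letting $m\to\infty$ gives the convergence to $v_*$, and then \eqref{eq:rate}.

The upper bound in \eqref{eq:mdp} is now a consequence of \eqref{eq:tail}. For the lower bound we use the classical tilting argument. Fix $\gamma\in(0,1)$, and let
\[
\lambda_n=\frac{t_n}{(1-\gamma)nv_*}\to0,\qquad w_n=\lambda_n^2nv_*\to\infty .
\]
By \eqref{eq:lower}, there are $f_n\in\BD(\one_n)$ such that $Z_n=\lambda_n(f_n-\E_\xi f_n)$ satisfies $\log\E_\xi[\e^{Z_n}]\ge(1/2-o(1))w_n$. By \eqref{eq:upper}, $\log\E_\xi[\e^{sZ_n}]\le(s^2/2+o(1))w_n$ for $s=1\pm\gamma$. The part of $\E_\xi[\e^{Z_n}]$ coming from $\{|Z_n-w_n|\ge\gamma w_n\}$ is thus at most
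\[
\e^{-\gamma(1+\gamma)w_n}\E_\xi[\e^{(1+\gamma)Z_n}]+\e^{\gamma(1-\gamma)w_n}\E_\xi[\e^{(1-\gamma)Z_n}]\le\e^{(1-\gamma^2+o(1))w_n/2},
\]
which is negligible. On the complementary event $\e^{Z_n}\le\e^{(1+\gamma)w_n}$, so
\[
\Pb_\xi(f_n-\E_\xi f_n>t_n)=\Pb_\xi\big(Z_n>(1-\gamma)w_n\big)\ge\e^{-(1/2+\gamma+o(1))w_n}.
\]
As $w_n=t_n^2/((1-\gamma)^2nv_*)$, we conclude by letting $\gamma\to0$.
\end{proof}

\begin{remark}
The mean and any median of $f\in\BD(\one_n)$ differ by at most $\sqrt{51\,Tn}=o(t_n)$. When $\sX$ is countable, \eqref{eq:mdp} therefore also gives the largest probability that $X_0^{n-1}$ lies at Hamming distance more than $t_n$ from a set of probability at least $1/2$. This is the isoperimetric form in which \cite{ABS} treats product measures.
\end{remark}

The following example shows that the cubic term in \eqref{eq:upper} has the right order, and measures the gain over \eqref{eq:beta}.

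\begin{example}\label{ex}
Fix an integer $T\ge1$ and $\theta\in(0,1/2)$. On $\sX=\{0,1\}$, let $\pi(\{1\})=\theta$, $r=\e^{-1/T}$ and $P(y,\cdot)=r\delta_y+(1-r)\pi$. The assumptions hold with $\sC=\sX$, $L=1$ and $u=M=\e^2$, and \eqref{eq:T} returns the given $T$.

Let $S=\sum_ic_iX_i$. For $f\in\BD(c)$, both $S+f$ and $S-f$ are non-decreasing functions of the path. The path is itself a non-decreasing function of independent uniform variables, since $P(1,\{1\})\ge P(0,\{1\})$. Bounded non-decreasing functions of independent real variables have non-negative covariance \cite{EPW}, so $\Var S-\Var f=\Cov(S+f,S-f)\ge0$. Consequently,
\[
V_\pi(c)=\theta(1-\theta)\sum_{i,j}c_ic_jr^{|i-j|},\qquad v_*=\theta(1-\theta)\frac{1+r}{1-r}\le3\theta T .
\]

For $i\le j\le k$, we have $\E_\pi[(X_i-\theta)(X_j-\theta)(X_k-\theta)]=\theta(1-\theta)(1-2\theta)r^{k-i}$. Take $\theta=1/4$, $n\ge T$ and $c=\lambda\one_n$. At least $nT^2/2$ ordered triples of indices have diameter less than $T$. A third-order expansion then shows that, for all small enough $\lambda>0$,
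\[
\log\E_\pi\big[\e^{S-\E_\pi S}\big]-\frac{V_\pi(c)}2\ge\frac{\lambda^3nT^2}K=\frac{T\|c\|^2\delta}K .
\]
So the cubic term in \eqref{eq:upper} is optimal up to a numerical factor, for every $T$.

Finally, under $\Pb_1$ the chain stays at $1$ up to time $n$ with probability at least $r^n$. Any $\beta$ for which \eqref{eq:beta} holds thus satisfies $\beta\le1/((1-\theta)^2T)\le4/T$. For $c=\one_n$ and $t=o(n)$, inequality \eqref{eq:tail} replaces $\beta$ by $(1-o(1))/(2v_*)$, and $1/(2v_*)\ge1/(6\theta T)$. The ratio of the two exponents is unbounded as $\theta\to0$.
\end{example}

\end{document}
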